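\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Optimality of $l_p$-Minimization among Sparsity-Independent Penalties for Stable Recovery under Restricted Isometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of $x\in\R^n$ from $y=Ax$ by minimizing an arbitrary penalty, convex or not, that depends neither on $A$ nor on the sparsity $k$. Suppose that, for every $k$, the penalty recovers all $k$-sparse vectors whenever $\delta_{2k}<\delta$. Let $r\in(0,1]$, and let $\sigma_k(x)_r$ be the $l_r$ distance from $x$ to the $k$-sparse vectors. We show that the error bound
\[
\|x-x^\star\|_2\le Ck^{\frac12-\frac1r}\sigma_k(x)_r
\]
can hold with a dimension-free constant only if $\delta\le\delta^*(r)$, the sharp restricted isometry bound of $l_r$-minimization. This is so even if the error bound is required only for matrices with very small $\delta_{2k}$. In particular, no such penalty keeps the error bound of $l_1$-minimization and improves its condition $\delta_{2k}<\frac{\sqrt2}{2}$. Above $\delta^*(r)$, the best constant grows as a power of the ratio between the largest and the smallest sparsity covered, and we determine the exponent. The lower bound extends to penalties that depend on $y$ and, for lower semicontinuous penalties, to programs with a data-fitting term. We also give a rule for choosing $p$ in $l_p$-minimization when $k$ and $\delta_{2k}$ are unknown. It needs a noise bound and a cap $\bar\delta<1$ on the isometry constants to be covered. Its error bound carries a factor $(1-\bar\delta)^{-1/2}$, which no decoder can avoid.
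\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$ with $m\le n$, and suppose that a signal $x\in\R^n$ is measured as
\begin{equation}\label{e:model}
y=Ax+e,\qquad \|e\|_2\le\epsilon .
\end{equation}
A vector is $k$-sparse if it has at most $k$ nonzero entries. The restricted isometry constant $\delta_k=\delta_k(A)$ of \cite{CT} is the least number for which
\[
(1-\delta_k)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta_k)\|v\|_2^2
\]
holds for every $k$-sparse $v$. For $p\in(0,1]$, $l_p$-minimization is the program
\begin{equation}\label{e:lp}
\min_z\|z\|_p\quad\text{subject to}\quad\|y-Az\|_2\le\epsilon .
\end{equation}
Write $\sigma_k(x)_r$ for the $l_r$ distance from $x$ to the $k$-sparse vectors, and put
\[
E_{k,r}(x)=k^{\frac12-\frac1r}\sigma_k(x)_r .
\]
Under a suitable condition on $\delta_{2k}$, the solutions of \eqref{e:lp} satisfy
\begin{equation}\label{e:stable}
\|x-x^\star\|_2\le C\,(E_{k,p}(x)+\epsilon).
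\end{equation}

For $p=1$ the condition is $\delta_{2k}<\frac{\sqrt2}{2}$ \cite{CZ}, and it cannot be relaxed \cite{DG}. Smaller exponents tolerate larger constants. Foucart and Lai \cite{FL}, Sun \cite{Sun} and Wu and Chen \cite{WC} gave ranges of admissible $p$. Wen, Li and Zhu \cite{WLZ} enlarged them and proved \eqref{e:stable} for every $\delta_{2k}<1$, with $p$ of order $1-\delta_{2k}$. They asked for the largest range of $p$, and for a way to choose $p$ when $\delta_{2k}$ is unknown. Zhang and Li \cite{ZL} settled the first question by proving a bound $\delta^*(p)$ that matches the counterexamples of Davies and Gribonval \cite{DG}.

The second question matters because a small $p$ has a cost. If the tail of $x$ consists of $N\ge k$ equal entries, then $E_{k,p}(x)=(N/k)^{1/p-1}E_{k,1}(x)$. So $l_p$-minimization gains a weaker condition on the matrix and loses accuracy on signals that are only approximately sparse. When $k$ is known, this exchange can be avoided by minimizing $\sigma_k(z)_1$ \cite{CDD}. Most penalties in use do not involve $k$. Examples are the log-sum penalty \cite{CWB}, SCAD \cite{Fan}, MCP \cite{MCP}, $l_1-l_2$ \cite{Yin} and ratios of quasi-norms \cite{YH}. This raises the question of whether some penalty, without knowing $k$, can go beyond $\frac{\sqrt2}{2}$ and keep the accuracy of $l_1$-minimization.

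We prove that none can. More generally, for every $r\in(0,1]$, the bound $\delta^*(r)$ is the best possible among all penalties that are independent of $k$ and $A$ and have a dimension-free error bound in terms of $E_{k,r}$. No convexity, separability, symmetry, homogeneity or continuity is assumed. One matrix and one signal defeat all the penalties in question, and all of them return the same wrong vector. We then show that comparing the solutions of \eqref{e:lp} for several $p$ achieves what a single penalty cannot. This answers the second question of \cite{WLZ} in the sense made precise in Section~\ref{s:choose}.

The closest earlier comparisons concern restricted classes of penalties. Traonmilin, Gribonval and Vaiter \cite{TGV} showed that the $l_1$ norm is optimal among convex penalties for criteria based on restricted isometry. Gribonval and Nielsen \cite{GN} showed that a large class of separable nonconvex penalties is at least as good as the $l_1$ norm for exact recovery of all $k$-sparse vectors. Each step of our construction uses a matrix of the type introduced in \cite{DG}. The new point is that a penalty orders all vectors transitively, so that its exact recovery guarantees at different sparsity levels can be chained. The same use of transitivity is familiar from the theory of revealed preference \cite{Hou}.

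Section~\ref{s:main} states the results, Section~\ref{s:proofs} proves them, and Section~\ref{s:sum} concludes. Three auxiliary lemmas are proved in the appendices.

\section{Main Results}\label{s:main}

\subsection{Preliminaries}

Put $\kappa(\delta)=\frac{1+\delta}{1-\delta}$. For $p\in(0,1]$, define $\delta^*(p)$ by
\begin{equation}\label{e:dstar}
\kappa(\delta^*(p))=\min_{\lambda>1}\frac{\lambda^{2/p}+\lambda}{\lambda-1}.
\end{equation}
The right side is continuous and strictly decreasing in $p$. It is at least $2/p$, and it equals $3+2\sqrt2$ at $p=1$. Hence $\delta^*$ is a decreasing bijection from $(0,1]$ onto $[\frac{\sqrt2}{2},1)$. We denote its inverse by $p^*(\delta)$.

If $\lambda$ is the minimizer in \eqref{e:dstar} and $\eta=1/\lambda$, then differentiation gives
\[
\tfrac p2\eta^{2/p}+\eta-1+\tfrac p2=0,\qquad \delta^*(p)=\frac{\eta}{2-p-\eta}.
\]
This is the form used in \cite{ZL}. For the upper bounds only, we use the following result of that paper (see \cite{CZ} for $p=1$).

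\smallskip
\noindent(ZL) \emph{If $\delta_{2k}(A)<\delta^*(p)$, then every $k$-sparse $x$ is the unique minimizer of $\|z\|_p$ subject to $Az=Ax$.}
\smallskip

Fix $m$ and $n$. A \emph{penalty} is any function $F:\R^n\to\R\cup\{+\infty\}$. The associated program is
\begin{equation}\label{e:F}
\min_z F(z)\quad\text{subject to}\quad Az=y .
\end{equation}
We say that $F$ has \emph{threshold $\delta$ at order $j$} if, for every $B\in\R^{m\times n}$ with $\delta_{2j}(B)<\delta$, every $j$-sparse $v$ is the unique minimizer of $F$ on $\{z:Bz=Bv\}$.

A family of penalties, one for each pair $m\le n$, is \emph{$l_r$-stable} if there are constants $\delta_0>0$ and $C$ with the following property. For all $m,n,k,x$ and all $A$ with $\delta_{2k}(A)\le\delta_0$, the program \eqref{e:F} with $y=Ax$ has a solution, and every solution satisfies $\|x-x^\star\|_2\le CE_{k,r}(x)$. Since $\delta_0$ may be very small, this is a weak requirement.

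\subsection{General Case: Arbitrary Penalties}

Our main result concerns a penalty that has to serve all sparsity levels between $k$ and $K$.

\begin{theorem}\label{t:main}
Let $\delta\in(\frac{\sqrt2}{2},1)$, $q=p^*(\delta)$ and $\delta_0\in(0,\frac12]$. There are constants $C_1,c>0$, depending only on $\delta$ and $\delta_0$, such that the following holds whenever
\begin{equation}\label{e:size}
C_1k\le K\le n,\qquad C_1K\log(en/K)\le m\le n .
\end{equation}
There exist $A\in\R^{m\times n}$ with $\delta_{2k}(A)\le\delta_0$ and vectors $x\ne u$ such that, for every penalty with threshold $\delta$ at the orders $k,\dots,K$, the unique solution of \eqref{e:F} with $y=Ax$ is $u$. Moreover, for every $r\in(q,1]$,
\begin{equation}\label{e:lower}
\|x-u\|_2\ge c\Big(\frac Kk\Big)^{\frac1q-\frac1r}E_{k,r}(x),\qquad
\|x-u\|_r\ge c\Big(\frac Kk\Big)^{\frac1q-\frac1r}\sigma_k(x)_r .
\end{equation}
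\end{theorem}

For example, if $\delta=0.9$ and $r=1$, the exponent is about $1.83$. On the same matrix, $l_1$-minimization satisfies \eqref{e:stable} with an absolute constant.

\begin{corollary}\label{c:main}
Let $r\in(0,1]$ and $\delta\in(0,1)$. There is an $l_r$-stable family of penalties with threshold $\delta$ at every order if and only if $\delta\le\delta^*(r)$. In that case $F(z)=\|z\|_r$ is such a family.
\end{corollary}

The same proof shows that the higher-order bounds of Cai and Zhang \cite{CZ} are optimal among $l_1$-stable penalties.

\begin{corollary}\label{c:t}
Let $t>\frac43$ and $\delta\in(0,1)$. In the definitions of threshold and stability, replace $\delta_{2j}$ and $\delta_{2k}$ by $\delta_{\lceil tj\rceil}$ and $\delta_{\lceil tk\rceil}$. Then there is an $l_1$-stable family with threshold $\delta$ at every order if and only if $\delta\le\sqrt{(t-1)/t}$.
\end{corollary}

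The exponent in \eqref{e:lower} cannot be increased.

\begin{theorem}\label{t:upper}
Let $\delta\in(\frac{\sqrt2}{2},1)$.
\begin{enumerate}
\item[(a)] Let $q=p^*(\delta)$, so that $\|z\|_q$ has threshold $\delta$ at every order. If $\delta_{2k}(A)\le\delta'<\delta$ and $r\in[q,1]$, then every solution of \eqref{e:lp} with $p=q$ satisfies
\[
\|x-x^\star\|_2\le C\Big(\Big(\frac mk\Big)^{\frac1q-\frac1r}E_{k,r}(x)+\epsilon\Big),\qquad C=C(\delta,\delta').
\]
\item[(b)] Let $0<q<p^*(\delta)$, $r\in[q,1]$ and $K\ge1$. For a suitable $C_3=C_3(\delta,q)$, the penalty
\[
F(z)=\min_{v}\big\{\|z-v\|_q^q+2C_3K^{1-q/r}\|v\|_r^q\big\}
\]
has threshold $\delta$ at the orders $1,\dots,K$. If $k\le K$ and $\delta_{2k}(A)<\delta$, then every solution of \eqref{e:F} with $y=Ax$ satisfies
\[
\|x-x^\star\|_2\le C\Big(\frac Kk\Big)^{\frac1q-\frac1r}E_{k,r}(x),\qquad C=C(\delta,q).
\]
\end{enumerate}
\end{theorem}

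By (b), the exponent of $K/k$ in Theorem~\ref{t:main} is sharp whatever the values of $m$ and $n$. For a penalty with threshold $\delta$ at every order, we may take $K$ of order $m/\log(en/m)$ in Theorem~\ref{t:main}, provided that this exceeds $C_1k$. Part (a) then shows that $l_{p^*(\delta)}$-minimization has the best possible constant on the matrices with $\delta_{2k}\le\delta_0$, for all $r\in(p^*(\delta),1]$ at once. The two bounds agree up to a power of $\log(en/m)$, and up to a constant when $m$ is proportional to $n$.

In practice a penalty is often tuned to the data, or combined with a data-fitting term. Neither removes the obstruction. We say that a function $F(y,z)$ has threshold $\delta$ at order $j$ if the definition above holds with $F(Bv,\cdot)$ in place of $F$. We also consider programs
\begin{equation}\label{e:LF}
\min_z\ L(Az-y)+F(z),
\end{equation}
where $L:\R^m\to[0,\infty]$ and $L(0)=0$. These include \eqref{e:lp} with $\epsilon>0$, and penalized least squares with any fixed tuning.

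\begin{theorem}\label{t:ext}
Let $\delta,q,\delta_0$ be as in Theorem~\ref{t:main}, let $r\in(q,1]$, and assume \eqref{e:size}. After a change of the constants $C_1$ and $c$, the following statements hold.
\begin{enumerate}
\item[(a)] There exist $A$ with $\delta_{2k}(A)\le\delta_0$ and $x$ with $\sigma_k(x)_r>0$ such that, for every $F(y,z)$ with threshold $\delta$ at the orders $k,\dots,K$, every minimizer $x^\star$ of $F(Ax,\cdot)$ on $\{z:Az=Ax\}$ satisfies
\begin{equation}\label{e:ext}
\|x-x^\star\|_2\ge c(K/k)^{\frac1q-\frac1r}E_{k,r}(x).
\end{equation}
\item[(b)] Let $F$ be lower semicontinuous. Suppose that there is $\rho<\infty$ with the following property. Whenever $k\le j\le K$, $\delta_{2j}(B)<\delta$ and $v$ is $j$-sparse, the program \eqref{e:LF} with matrix $B$ and data $Bv$ attains a finite minimum, and all its solutions lie within Euclidean distance $\rho$ of $v$. Then for every $R$ there exist $A$ with $\delta_{2k}(A)\le\delta_0$ and $x$ such that every solution of \eqref{e:LF} with $y=Ax$ satisfies both \eqref{e:ext} and $\|x-x^\star\|_2\ge R$.
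\end{enumerate}
\end{theorem}

Since $R$ is arbitrary in (b), an additive noise term in the error bound does not help.

\subsection{Special Case: Choosing $p$ When $\delta_{2k}$ Is Unknown}\label{s:choose}

Theorem~\ref{t:ext}(a) limits what can be gained by choosing $p$ from $y$ alone. We now choose it by comparing solutions, following the method of Lepskii \cite{Lep}. Put
\[
N_j(v)=\|v\|_2+\frac{\|v\|_1}{\sqrt j},\qquad
e_j(v)=\sigma_j(v)_2+\frac{\sigma_j(v)_1}{\sqrt j}.
\]
Fix $\bar\delta\in(0,1)$ and a nonempty finite set $Z$ of vectors with $\|y-Az\|_2\le\epsilon$. For $1\le j\le n$, let $z_j$ minimize $e_j$ over $Z$. Call an index $l\le n$ \emph{accepted} if
\begin{equation}\label{e:test}
\|z_l-z_j\|_2\le\frac{6\,(e_j(z_j)+\epsilon)}{\sqrt{1-\bar\delta}}\qquad\text{for all }j\le l .
\end{equation}
The index $1$ is always accepted. Let $\hat x=z_l$ for the largest accepted $l$. The rule uses only $Z$, $\epsilon$ and $\bar\delta$.

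\begin{theorem}\label{t:choose}
Assume \eqref{e:model}. For every $k$ with $\delta_{2k}(A)\le\bar\delta$,
\begin{equation}\label{e:oracle}
\|x-\hat x\|_2\le\frac{12}{\sqrt{1-\bar\delta}}\Big(e_k(x)+\epsilon+\min_{z\in Z}N_k(z-x)\Big).
\end{equation}
In particular, let $Z$ consist of one solution of \eqref{e:lp} for each $p$ in a finite set $\mathcal P\subset(0,1]$. Then, simultaneously for all $k$ and all $p\in\mathcal P$ with $\delta_{2k}\le\bar\delta$ and $\delta_{2k}<\delta^*(p)$,
\begin{equation}\label{e:adapt}
\|x-\hat x\|_2\le\frac{C(p,\delta_{2k})}{\sqrt{1-\bar\delta}}\big(\sigma_k(x)_2+E_{k,p}(x)+\epsilon\big).
\end{equation}
\end{theorem}

Thus the rule attains \eqref{e:stable} for every admissible $p\in\mathcal P$, up to the term $\sigma_k(x)_2$ and a factor that does not depend on the dimensions. If $\mathcal P$ contains some $p$ with $\delta^*(p)>\bar\delta$, and $\epsilon=0$, the rule recovers every $K$-sparse vector whenever $\delta_{2K}\le\bar\delta$. Any decoder with this last property must pay the factor in \eqref{e:adapt}, even if it knows $A$.

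\begin{theorem}\label{t:cap}
Let $p\in(0,1]$, $\delta_0\in(0,\frac12]$, $\bar\delta\in[\frac23,1)$ and $k\ge1$. Put $K=\lceil2/\delta_0\rceil k$. There exist $A\in\R^{3K\times3K}$ with $\delta_{2k}(A)\le\delta_0$ and $\delta_{2K}(A)\le\bar\delta$, and a vector $x$ with $\sigma_k(x)_p>0$, such that every map $\Delta$ with $\Delta(Av)=v$ for all $K$-sparse $v$ satisfies
\[
\|x-\Delta(Ax)\|_2\ge\frac{c(p,\delta_0)}{\sqrt{1-\bar\delta}}\big(\sigma_k(x)_2+E_{k,p}(x)\big).
\]
\end{theorem}

So the cap cannot be dropped: no decoder satisfies \eqref{e:stable} for all $k$ with $\delta_{2k}<1$, with $p$ and $C$ depending only on an upper bound for $\delta_{2k}$. A related failure of adaptation in sparse regression with unknown variance was found by Verzelen \cite{Ver}.

\section{Proofs}\label{s:proofs}

For real $s$, we write $\delta_s$ for $\delta_{\lceil s\rceil}$. For $d\ne0$, let $P_d=I-dd^{\mathsf T}/\|d\|_2^2$. The vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere. We need three auxiliary lemmas, which are proved in the appendices.

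\begin{lemma}\label{l:gauss}
For every $\omega\in(0,1)$ there is $C$ such that, if $K\le n$ and $m\ge CK\log(en/K)$, then some $\Phi\in\R^{m\times n}$ satisfies $\delta_j(\Phi)\le\omega(j/K)^{1/4}$ for all $1\le j\le K$.
\end{lemma}

\begin{lemma}\label{l:block}
Let $\delta_{2k}(A)\le\delta'<1$ and $p\in(0,1]$. For $h\in\R^n$, let $h''$ be obtained from $h$ by deleting $k$ entries of largest magnitude. Then
\begin{align}
\|h''\|_2&\le k^{\frac12-\frac1p}\|h\|_p,\qquad \|Ah''\|_2\le\sqrt2\,k^{\frac12-\frac1p}\|h\|_p,\label{e:b1}\\
\|h\|_1/\sqrt k&\le\|h\|_2+k^{\frac12-\frac1p}\|h\|_p,\label{e:b2}\\
N_k(h)&\le5(1-\delta')^{-\frac12}\big(\|Ah\|_2+k^{\frac12-\frac1p}\|h\|_p\big),\label{e:b3}\\
\|h\|_2&\le(1-\delta')^{-\frac12}\big(\|Ah\|_2+3N_k(h_{S^c})\big)\qquad\text{if }|S|\le2k.\label{e:b4}
\end{align}
\end{lemma}

\begin{lemma}\label{l:nsp}
Let $p\in(0,1]$ and $\delta_{2k}(A)\le\delta'<\delta^*(p)$. There are $\beta<1$ and $C_4$, depending only on $p$ and $\delta'$, such that
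\begin{equation}\label{e:nsp}
\|h_S\|_p^p\le\beta\|h_{S^c}\|_p^p+C_4k^{1-\frac p2}\|Ah\|_2^p\qquad(h\in\R^n,\ |S|\le k).
\end{equation}
Moreover, every solution of \eqref{e:lp} satisfies $N_k(x-x^\star)\le C(p,\delta')(E_{k,p}(x)+\epsilon)$.
\end{lemma}

\subsection{Proof of Theorem \ref{t:main} and Corollaries \ref{c:main} and \ref{c:t}}

We construct vectors $w_0,\dots,w_J$, each constant on its support, that become wider and lower. Consecutive vectors cannot be distinguished by some matrix with isometry constant below $\delta$. The widths eventually grow by a factor close to $\lambda$ and the heights fall by a factor close to $\lambda^{1/q}$. The deviations from these factors are summable, which is why the exponent comes out exactly. For Theorem~\ref{t:main} the reader may take $t=2$.

\begin{lemma}\label{l:chain}
Let $t>\frac43$, $\delta\in(\frac12,1)$, $\delta_0\in(0,\frac12]$ and $\kappa=\kappa(\delta)$. Suppose that $\lambda>1$ and $q\in(0,1)$ satisfy
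\begin{equation}\label{e:lq}
\lambda^{2/q}+\lambda\le\kappa(\lambda-t+1).
\end{equation}
There are $C_1$ and $C_2$, depending only on these parameters, such that the following holds under \eqref{e:size}. There exist $J\ge1$, matrices $B_0,\dots,B_J\in\R^{m\times n}$, and vectors $w_0,\dots,w_J$ with disjoint nonempty supports of sizes $n_0,\dots,n_J$, such that, with
\[
j_i=n_0+n_i+1,\qquad \Phi=B_J,\qquad A=\Phi P_{w_0-w_J},
\]
we have:
\begin{enumerate}
\item[(i)] $k\le j_i\le K$ and $\delta_{tj_i}(B_i)<\delta$ for $0\le i\le J$;
\item[(ii)] $B_iw_i=B_iw_{i+1}$ for $0\le i<J$;
\item[(iii)] $\delta_{tk}(A)\le\delta_0$;
\item[(iv)] $w_0$ has at least $k$ entries equal to $1$, $n_J>k$, and $\|w_J\|_r\le C_2(k/K)^{1/q}K^{1/r}$ for all $r\in(0,1]$.
\end{enumerate}
\end{lemma}

{\em Proof}. We begin with a general observation. Let $d\neq0$ be $l$-sparse, and let $\delta_{s+l}(\Phi)\le\omega'$ with $0<\omega'<1$. If $v$ is $s$-sparse, then $P_dv$ is $(s+l)$-sparse and $\langle v,d\rangle^2\le\|v\|_2^2(\|d\|_2^2-\sigma_s(d)_2^2)$. Therefore
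\begin{equation}\label{e:proj}
(1-\omega')\frac{\sigma_s(d)_2^2}{\|d\|_2^2}\,\|v\|_2^2\le\|\Phi P_dv\|_2^2\le(1+\omega')\|v\|_2^2 .
\end{equation}
Suppose in addition that
\begin{equation}\label{e:crit}
\frac{\|d\|_2^2}{\sigma_s(d)_2^2}\le\kappa(1-3\omega').
\end{equation}
Since $1-3\omega'<\frac{1-\omega'}{1+\omega'}$, the ratio of the two constants in \eqref{e:proj} is then less than $\kappa$. Hence a positive multiple of $\Phi P_d$ has $\delta_s<\delta$. This multiple annihilates $d$.

\emph{Widths.} Let $D\ge2$ be a large integer and $\omega\in(0,\delta_0/2]$ a small number, both fixed below independently of $k,K,m,n$. Put
\[
n_0=\lceil2(t+1)/\delta_0\rceil k,\qquad n_1=Dn_0,\qquad n_{i+1}=\lceil\lambda n_i\rceil\quad(i\ge1).
\]
Then
\begin{equation}\label{e:growth}
\lambda^{i-1}n_1\le n_i\le\frac{\lambda}{\lambda-1}\lambda^{i-1}n_1\qquad(i\ge1).
\end{equation}
Let $H=3t+3+\frac\lambda{\lambda-1}$, and let $J$ be the largest index with $n_J\le K/H$. If $C_1$ is large, then $J\ge1$. Since $\sum_{i\le J}n_i\le Hn_J\le n$, we can choose disjoint sets of coordinates of sizes $n_0,\dots,n_J$.

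Take $\Phi$ from Lemma~\ref{l:gauss}, and put $s_i=\lceil tj_i\rceil$. We have $k\le j_i\le s_i\le K$. In particular, (i) holds for $B_J=\Phi$. For $0\le i<J$,
\[
s_i+n_i+n_{i+1}\le(3t+3)n_{i+1}\le K\frac{n_{i+1}}{n_J}\le K\lambda^{-(J-1-i)} .
\]
So the isometry constant of $\Phi$ of order $s_i+n_i+n_{i+1}$ is at most
\[
\omega_i=\omega\lambda^{-(J-1-i)/4}.
\]

\emph{Heights.} For $1\le i<J$, put
\[
\theta_i=\frac{s_i}{n_i}-1,\qquad \xi_i=\kappa(\theta_i-t+1)+3\kappa\lambda\omega_i .
\]
We have $0\le\theta_i-t+1\le(2t+1)n_0/n_i\le(2t+1)/(D\lambda^{i-1})$. Both terms of $\xi_i$ are thus bounded by geometric sequences. We can therefore fix $D$ and $\omega$ so that
\begin{equation}\label{e:choice}
\sum_{i=1}^{J-1}\xi_i\le\frac{\lambda^{2/q}-1}{2},\qquad
1\le\kappa(1-3\omega)\Big(1-\frac{3t+1}{D+1}\Big),\qquad D>3t .
\end{equation}
Define $b_0=b_1=1$ and
\[
(b_i/b_{i+1})^2=\lambda^{2/q}-\xi_i>1\qquad(1\le i<J).
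\]
Let $w_i$ equal $b_i$ on the $i$th set of coordinates and $0$ elsewhere. Put $d_i=w_i-w_{i+1}$.

\emph{The matrices $B_i$.} The vector $d_0$ has $(D+1)n_0$ entries of magnitude $1$, and $s_0\le(3t+1)n_0$. By \eqref{e:choice}, it satisfies \eqref{e:crit} with $s=s_0$ and $\omega'=\omega_0$.

Now let $1\le i<J$. By \eqref{e:lq} and the definition of $\xi_i$,
\[
0<\lambda^{2/q}-\xi_i+\lambda\le\kappa(\lambda-\theta_i)-3\kappa\lambda\omega_i\le\kappa(\lambda-\theta_i)(1-3\omega_i).
\]
In particular $\lambda>\theta_i$. The $s_i$ largest entries of $d_i$ are the $n_i$ entries of magnitude $b_i$ together with $\theta_in_i$ entries of magnitude $b_{i+1}$. With $\lambda_i=n_{i+1}/n_i\ge\lambda$, we obtain
\[
\frac{\|d_i\|_2^2}{\sigma_{s_i}(d_i)_2^2}
=\frac{\lambda^{2/q}-\xi_i+\lambda_i}{\lambda_i-\theta_i}
\le\frac{\lambda^{2/q}-\xi_i+\lambda}{\lambda-\theta_i}
\le\kappa(1-3\omega_i).
\]
So \eqref{e:crit} holds for every $i<J$, and suitable multiples $B_i$ of $\Phi P_{d_i}$ satisfy (i) and (ii).

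\emph{Properties (iii) and (iv).} The entries of $d=w_0-w_J$ have magnitude at most $1$, and $\|d\|_2^2\ge n_0$. Its $\lceil tk\rceil$ largest entries therefore carry a fraction at most $\delta_0/2$ of $\|d\|_2^2$. Since $\lceil tk\rceil+n_0+n_J\le K$ and $\omega\le\delta_0/2$, \eqref{e:proj} gives (iii).

Finally, \eqref{e:choice} gives
\[
b_J^{-2}=\lambda^{2(J-1)/q}\prod_{i=1}^{J-1}\big(1-\xi_i\lambda^{-2/q}\big)\ge\tfrac12\lambda^{2(J-1)/q}.
\]
Since $n_{J+1}>K/H$, \eqref{e:growth} shows that $\lambda^{J-1}$ is at least a constant times $K/k$. As $\|w_J\|_r=b_Jn_J^{1/r}\le b_JK^{1/r}$, (iv) follows. \hfill$\Box$

\smallskip
{\em Proof of Theorem \ref{t:main}}. Apply Lemma~\ref{l:chain} with $t=2$, $q=p^*(\delta)$ and the minimizer $\lambda$ in \eqref{e:dstar} for $p=q$. Then \eqref{e:lq} holds with equality. Put $x=w_J$ and $u=w_0$, so that $Au=Ax$.

Let $z$ be any vector with $Az=Ax$. Decompose it as
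\begin{equation}\label{e:dec}
z-w_J=\tau(w_0-w_J)+g,\qquad g=P_{w_0-w_J}(z-w_J).
\end{equation}
Then $\Phi g=A(z-x)=0$. Define
\begin{equation}\label{e:xi}
x_i=\tau w_0+(1-\tau)w_i\quad(0\le i\le J),\qquad x_{J+1}=z .
\end{equation}
Thus $x_0=u$ and $x_{J+1}-x_J=g$, while $x_i-x_{i+1}=(1-\tau)(w_i-w_{i+1})$ for $i<J$. For each $0\le i\le J$, it follows that
\begin{equation}\label{e:link}
x_i\text{ is }(j_i-1)\text{-sparse},\qquad B_ix_i=B_ix_{i+1},\qquad\delta_{tj_i}(B_i)<\delta .
\end{equation}
The threshold property at order $j_i$ shows that either $x_i=x_{i+1}$ or $F(x_i)<F(x_{i+1})$. Hence either $z=u$ or $F(u)<F(z)$. So $u$ is the unique solution.

By (iv), $\|x-u\|_2\ge\sqrt k$ and $\|x-u\|_r\ge k^{1/r}$, whereas
\begin{equation}\label{e:tail}
E_{k,r}(x)\le k^{\frac12-\frac1r}\|w_J\|_r\le C_2\sqrt k\,(K/k)^{\frac1r-\frac1q}.
\end{equation}
This proves \eqref{e:lower}. \hfill$\Box$

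\begin{remark}
The proof uses the threshold property for only $J+1=O(\log(K/k))$ matrices. These matrices and $A$ all differ from multiples of one matrix $\Phi$ by matrices of rank at most one, and $\Phi$ is a draw from the Gaussian ensemble. The conclusion therefore holds even for a penalty designed with full knowledge of $\Phi$.
\end{remark}

{\em Proof of Corollary \ref{c:main}}. If $\delta\le\delta^*(r)$, then (ZL) and Lemma~\ref{l:nsp} show that $\|z\|_r$ has both properties. If $\delta>\delta^*(r)$, then $p^*(\delta)<r$. Taking $K/k\to\infty$ in Theorem~\ref{t:main} contradicts $l_r$-stability, whatever its constants. \hfill$\Box$

\smallskip
{\em Proof of Corollary \ref{c:t}}. Cai and Zhang \cite{CZ} proved \eqref{e:stable} for $p=1$ under the condition $\delta_{tk}<\sqrt{(t-1)/t}$, with a constant controlled by $t$ and the gap in this inequality. This gives sufficiency. Conversely, put $\lambda=t-1+\sqrt{t(t-1)}$, which exceeds $1$ because $t>\frac43$. Then
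\[
\frac{\lambda^2+\lambda}{\lambda-t+1}=\big(\sqrt t+\sqrt{t-1}\big)^2=\kappa\Big(\sqrt{\tfrac{t-1}t}\Big).
\]
If $\delta>\sqrt{(t-1)/t}$, then \eqref{e:lq} holds for some $q<1$. The proof of Theorem~\ref{t:main} from \eqref{e:dec} onward is valid for this $t$. It gives \eqref{e:lower} with $r=1$, which rules out $l_1$-stability. \hfill$\Box$

\subsection{Proof of Theorem \ref{t:upper}}

(a) Let $S$ index $k$ largest entries of $x$, and put $w=x_{S^c}$. Among the vectors $w'$ with $Aw'=Aw$ and $\|w'\|_r\le\|w\|_r$, choose one with smallest support. We claim that it is $m$-sparse. Otherwise some nonzero $h\in\ker A$ is supported in its support. The function $s\mapsto\|w'+sh\|_r^r$ is concave and nonnegative on the largest interval around $0$ on which no entry changes sign. It attains its minimum there at a finite endpoint, where the support is smaller. This is a contradiction.

The vector $x'=x_S+w'$ has the same measurements as $x$, and H\"older's inequality gives
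\[
E_{k,q}(x')\le k^{\frac12-\frac1q}m^{\frac1q-\frac1r}\|w'\|_r\le(m/k)^{\frac1q-\frac1r}E_{k,r}(x).
\]
Lemma~\ref{l:nsp} bounds $\|x'-x^\star\|_2$ by a constant times this quantity plus $\epsilon$. Also $x-x'=w-w'$ lies in $\ker A$, and $\|w-w'\|_r\le2^{1/r}\sigma_k(x)_r$. So \eqref{e:b3} gives $\|x-x'\|_2\le CE_{k,r}(x)$. Adding the two bounds proves (a).

\smallskip
(b) Take $\beta$ and $C_4$ from Lemma~\ref{l:nsp} with $p=q$ and $\delta'=\delta<\delta^*(q)$. Put $C_3=1+2C_4$ and $\Lambda=2C_3K^{1-q/r}$. Let $S$ index $k$ largest entries of $x$, and write $w=x_{S^c}$ and $\sigma=\|w\|_r$. Then $F(x)\le\|x_S\|_q^q+\Lambda\sigma^q$.

Let $z$ satisfy $Az=Ax$ and $F(z)\le F(x)$, and let $v$ attain the minimum that defines $F(z)$. Split $v=v'+v''$ and $w=w'+w''$, where $v'$ and $w'$ keep $k$ largest entries. Put
\[
h=(z-v'')-(x-w''),\qquad\Gamma=k^{1-q/r}\big(\sigma^q+\|v\|_r^q\big).
\]
Since $Ah=A(w''-v'')$, \eqref{e:b1} gives $k^{1-q/2}\|Ah\|_2^q\le2\Gamma$. H\"older's inequality gives $\|w'\|_q^q+\|v'\|_q^q\le\Gamma$. Now $z-v=x_S+h+w'-v'$, so \eqref{e:nsp} yields
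\[
\|z-v\|_q^q\ge\|x_S\|_q^q-\|h_S\|_q^q+\|h_{S^c}\|_q^q-\Gamma
\ge\|x_S\|_q^q+(1-\beta)\|h_{S^c}\|_q^q-C_3\Gamma .
\]
Because $k\le K$, we have $C_3\Gamma\le\frac\Lambda2(\sigma^q+\|v\|_r^q)$. The inequality $F(z)\le F(x)$ therefore implies
\[
(1-\beta)\|h_{S^c}\|_q^q+\tfrac\Lambda2\|v\|_r^q\le\tfrac{3\Lambda}2\sigma^q .
\]
Hence $\|v\|_r^q\le3\sigma^q$ and, by \eqref{e:nsp} again, $\|h\|_q^q\le C\Lambda\sigma^q$. From \eqref{e:b1} and \eqref{e:b3} we conclude that
\[
\|z-x\|_2\le\|h\|_2+\|v''\|_2+\|w''\|_2\le C(K/k)^{\frac1q-\frac1r}E_{k,r}(x).
\]
If $x$ is $k$-sparse, this forces $z=x$, which is the threshold property. \hfill$\Box$

\subsection{Proof of Theorem \ref{t:ext}}

In both parts we use Lemma~\ref{l:chain} with the same $t,q,\lambda$ as in the proof of Theorem~\ref{t:main}.

\smallskip
(a) We add one large coordinate so that every step of the chain can be given the same data. Apply Lemma~\ref{l:chain} in dimensions $m-1$ and $n-1$. For large $M$, put
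\[
\tilde A=\operatorname{diag}(1,A),\qquad\tilde x=(M,w_J),\qquad y=\tilde A\tilde x .
\]
Then $\delta_{2k}(\tilde A)\le\delta_0$ and $0<\sigma_k(\tilde x)_r\le\|w_J\|_r$. The feasible points are the vectors $(M,z)$ with $Az=Aw_J$.

Consider such a point with $\|z-w_J\|_2<\|w_0-w_J\|_2$. Then $z\ne w_0$, and $|\tau|<1$ in \eqref{e:dec}. So the vectors $x_0,\dots,x_J$ in \eqref{e:xi} are bounded independently of $z$ and $M$. Define $c_i>0$ by
\[
c_i^2=1+\frac{\|Aw_J\|_2^2-\|B_ix_i\|_2^2}{M^2}.
\]
We can fix $M$ so that $|c_i^2-1|<\delta$ for all such $z$ and all $i$. The vector $(c_iM,B_ix_i)$ has the same norm as $y$, so an orthogonal matrix $U_i$ maps it to $y$.

Put $\tilde B_i=U_i\operatorname{diag}(c_i,B_i)$. By \eqref{e:link}, $\delta_{2j_i}(\tilde B_i)<\delta$, the vector $(M,x_i)$ is $j_i$-sparse, and
\[
\tilde B_i(M,x_i)=\tilde B_i(M,x_{i+1})=y .
\]
Chaining as before gives $F(y,(M,w_0))<F(y,(M,z))$. Every minimizer is therefore at distance at least $\|w_0-w_J\|_2\ge\sqrt k$ from $\tilde x$. Now \eqref{e:tail} gives \eqref{e:ext}.

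\smallskip
(b) Apply Lemma~\ref{l:chain} with $\delta_0/2$ in place of $\delta_0$. Replacing $L(\cdot)$ and $F(\cdot)$ by $L(T\cdot)$ and $F(T\cdot)$ divides the signals, the solutions and $\rho$ by $T$. It is therefore enough to show that, for all sufficiently small $\rho$, there is a matrix with $\delta_{2k}\le\delta_0$ for which every solution with signal $w_J$ has error at least $\sqrt k/4$. Undoing the scaling with $T$ large then gives both conclusions.

We first choose $\eta>0$ small in terms of the $B_i$ and $w_i$, and then $\rho\le\eta$ small in terms of these and $\eta$. We use repeatedly that isometry constants depend continuously on the matrix.

By lower semicontinuity, $F$ attains its minimum over the closed ball of radius $\rho$ about $w_0$ at some point $\hat u$. The hypothesis, applied to $\Phi$ and $w_0$, shows that $F(\hat u)$ is finite. Put $\hat d=\hat u-w_J$ and $\hat A=\Phi P_{\hat d}$. For small $\rho$ we have $\delta_{2k}(\hat A)\le\delta_0$ and $\|\hat d\|_2\ge\sqrt k/2$. In the program with matrix $\hat A$ and data $\hat Aw_J$, the point $\hat u$ has objective value $F(\hat u)$.

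Suppose that this program has a solution $z$ with $\|z-w_J\|_2\le\|\hat d\|_2/2$. Write $z-w_J=\tau\hat d+g$ with $g=P_{\hat d}(z-w_J)$. Then $|\tau|\le\frac12$, and the objective value of $z$ is $L(\Phi g)+F(z)$. Define $x_0,\dots,x_J$ by \eqref{e:xi}, so that
\[
z-x_J=g+\tau(\hat u-w_0).
\]

We first find a point $z_J$ with
\begin{equation}\label{e:zJ}
\|z_J-x_J\|_2\le\eta,\qquad F(z_J)\le L(\Phi g)+F(z).
\end{equation}
If $\|z-x_J\|_2\le\eta$, take $z_J=z$. Otherwise put
\[
B=\Phi-\tau\,\Phi(\hat u-w_0)\frac{(z-x_J)^{\mathsf T}}{\|z-x_J\|_2^2}.
\]
Then $B(z-x_J)=\Phi g$ and, in operator norm, $\|B-\Phi\|\le\|\Phi\|\rho/\eta$. So $\delta_{2j_J}(B)<\delta$ for small $\rho$. Any solution $z_J$ of the program with matrix $B$ and data $Bx_J$ satisfies \eqref{e:zJ}.

Next, suppose that $i<J$ and $\|z_{i+1}-x_{i+1}\|_2\le\eta$. The vector $h=z_{i+1}-x_i$ satisfies
\[
\|B_ih\|_2\le\|B_i\|\eta,\qquad\|h\|_2\ge\tfrac12\|w_i-w_{i+1}\|_2-\eta>\eta .
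\]
For small $\eta$, the matrix $B=B_iP_h$ is thus so close to $B_i$ that $\delta_{2j_i}(B)<\delta$. In the program with matrix $B$ and data $Bx_i$, the point $z_{i+1}$ has zero residual. It is not a solution, because $\|h\|_2>\rho$. Any solution $z_i$ therefore satisfies $\|z_i-x_i\|_2\le\rho$ and $F(z_i)<F(z_{i+1})$.

After $J$ steps we reach a point $z_0$ within distance $\rho$ of $x_0=w_0$. Hence
\[
F(\hat u)\le F(z_0)<F(z_J)\le L(\Phi g)+F(z),
\]
which contradicts the optimality of $z$. So every solution has error greater than $\|\hat d\|_2/2\ge\sqrt k/4$. \hfill$\Box$

\subsection{Proof of Theorem \ref{t:choose} and Theorem \ref{t:cap}}

{\em Proof of Theorem \ref{t:choose}}. Let $\delta_{2k}\le\bar\delta$, and let $z,z'$ both satisfy the constraint in \eqref{e:lp}. Apply \eqref{e:b4} to $z-z'$, with $S$ the union of the positions of $k$ largest entries of $z$ and of $z'$. This gives
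\begin{equation}\label{e:pair}
\|z-z'\|_2\le(1-\bar\delta)^{-\frac12}\big(2\epsilon+3e_k(z)+3e_k(z')\big).
\end{equation}
For $j\le k$ we have $e_k(z_k)\le e_k(z_j)\le e_j(z_j)$. So \eqref{e:pair} shows that $k$ is accepted. The selected index is therefore at least $k$, and \eqref{e:test} with $j=k$ bounds $\|\hat x-z_k\|_2$. Applying \eqref{e:pair} to $z_k$ and $x$ as well, we get
\[
\|\hat x-x\|_2\le(1-\bar\delta)^{-\frac12}\big(9e_k(z_k)+3e_k(x)+8\epsilon\big).
\]
Since $e_k(v)=\min_{|S|\le k}N_k(v_{S^c})$, we have $e_k(z_k)\le e_k(z)\le e_k(x)+N_k(z-x)$ for every $z\in Z$. This proves \eqref{e:oracle}. By \eqref{e:b2}, $e_k(x)\le2\sigma_k(x)_2+E_{k,p}(x)$. Together with Lemma~\ref{l:nsp}, this gives \eqref{e:adapt}. \hfill$\Box$

\smallskip
{\em Proof of Theorem \ref{t:cap}}. Let $b=\sqrt{3(1-\bar\delta)}\le1$. Let $u\in\R^{3K}$ equal $1$ on the first $K$ coordinates and $0$ elsewhere. Let $x$ equal $b$ on the other $2K$ coordinates and $0$ elsewhere. Put $d=u-x$ and $A=P_d$. Then
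\[
\frac{\sigma_{2K}(d)_2^2}{\|d\|_2^2}=\frac{b^2}{1+2b^2}\ge1-\bar\delta,\qquad
\frac{\sigma_{2k}(d)_2^2}{\|d\|_2^2}\ge1-\frac{2k}K\ge1-\delta_0 .
\]
As in \eqref{e:proj}, it follows that $\delta_{2K}(A)\le\bar\delta$ and $\delta_{2k}(A)\le\delta_0$. Since $Ax=Au$, we have $\Delta(Ax)=u$, so the error is at least $\sqrt k$. On the other hand, $\sigma_k(x)_2+E_{k,p}(x)\le2b\sqrt k\,(2K/k)^{1/p}$. \hfill$\Box$

\section{Summary and Future Work}\label{s:sum}

For penalties that depend on neither the sparsity nor the matrix, the exchange between the restricted isometry condition and the accuracy on approximately sparse signals is the one realized by $l_p$-minimization. A dimension-free bound in terms of the $l_r$ tail is compatible with the threshold $\delta$ exactly when $\delta\le\delta^*(r)$. Beyond that point, the constant grows with exponent $1/p^*(\delta)-1/r$ in the range of sparsities covered. Selecting among several $l_p$ solutions gives the adaptive bound \eqref{e:adapt}, whose factor $(1-\bar\delta)^{-1/2}$ has optimal order.

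These are worst-case statements over matrices with a given isometry constant, and they make no claim about running time. They do not limit the performance of a penalty on a typical matrix from a random ensemble. It would be useful to know what replaces Theorem~\ref{t:main} in that setting. We have also left open the power of $\log(en/m)$ that separates Theorem~\ref{t:main} from Theorem~\ref{t:upper}(a).

\appendices

\section{Proof of Lemma \ref{l:gauss}}

Let $\Phi$ have independent $N(0,1/m)$ entries. The standard estimate \cite[Ch.~9]{FR} states that, for an absolute constant $C_0$ and all $s\in(0,1)$,
\[
\Pr\{\delta_j(\Phi)>s\}\le2\exp\big(C_0\,j\log(en/j)-ms^2/C_0\big).
\]
For $j\le K$,
\[
j\log(en/j)\le j\big(1+\log(K/j)\big)\log(en/K)\le2\sqrt{jK}\log(en/K).
\]
Take $s=\omega(j/K)^{1/4}$. Then $ms^2\ge C\omega^2\sqrt{jK}\log(en/K)$. If $C\omega^2\ge2C_0(C_0+1)$, the probability above is at most $2e^{-2\sqrt{jK}}\le2e^{-2j}$. These bounds sum to less than $1$. \hfill$\Box$

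\section{Proof of Lemma \ref{l:block}}

Sort the entries of $h$ by decreasing magnitude, and split them into consecutive blocks $T_0,T_1,\dots$ of size $k$, the last possibly smaller. For $i\ge1$ we have $\|h_{T_i}\|_2\le k^{1/2-1/p}\|h_{T_{i-1}}\|_p$. Since $p\le1$, it follows that
\begin{equation}\label{e:sum}
\sum_{i\ge1}\|h_{T_i}\|_2\le k^{\frac12-\frac1p}\|h\|_p .
\end{equation}
Also $\|Ah_{T_i}\|_2\le\sqrt2\|h_{T_i}\|_2$ and $\|h_{T_i}\|_1\le\sqrt k\|h_{T_i}\|_2$. These inequalities give \eqref{e:b1} and \eqref{e:b2}. Next,
\[
\sqrt{1-\delta'}\,\|h_{T_0}\|_2\le\|Ah\|_2+\|Ah''\|_2,\qquad N_k(h)\le2\sum_{i\ge0}\|h_{T_i}\|_2 ,
\]
and \eqref{e:b3} follows from \eqref{e:b1} and \eqref{e:sum}.

With $p=1$, \eqref{e:sum} shows that $\|Av\|_2\le\sqrt2N_k(v)$ for every $v$. Hence, if $|S|\le2k$,
\[
\sqrt{1-\delta'}\,\|h_S\|_2\le\|Ah\|_2+\sqrt2N_k(h_{S^c}).
\]
Adding $\|h_{S^c}\|_2\le N_k(h_{S^c})$ gives \eqref{e:b4}. \hfill$\Box$

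\section{Proof of Lemma \ref{l:nsp}}

Let $\gamma\in(0,1)$ be small, and let $h\neq0$. If $\|Ah\|_2\ge\gamma\|h\|_2$, then
\[
\|h_S\|_p^p\le k^{1-p/2}\gamma^{-p}\|Ah\|_2^p .
\]
Otherwise $\|AP_h-A\|\le\gamma$. Let $W$ be the diagonal matrix with entries $1-\gamma$ on $S$ and $1$ elsewhere. For every $2k$-sparse $v$,
\[
(1-\gamma)\big(\sqrt{1-\delta'}-\gamma\big)\|v\|_2\le\|AP_hWv\|_2\le\big(\sqrt{1+\delta'}+\gamma\big)\|v\|_2 .
\]
So $\delta_{2k}(AP_hW)<\delta^*(p)$ for a suitable $\gamma=\gamma(p,\delta')$. This matrix annihilates $W^{-1}h$, so it gives the same measurements to $h_S/(1-\gamma)$ and to $-h_{S^c}$. By (ZL), $\|h_S\|_p^p\le(1-\gamma)^p\|h_{S^c}\|_p^p$. Thus \eqref{e:nsp} holds with $\beta=(1-\gamma)^p$ and $C_4=\gamma^{-p}$.

Finally, let $h=x^\star-x$, and let $S$ index $k$ largest entries of $x$. Then $\|Ah\|_2\le2\epsilon$. From $\|x^\star\|_p\le\|x\|_p$ we get
\[
\|h_{S^c}\|_p^p\le\|h_S\|_p^p+2\sigma_k(x)_p^p .
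\]
Combined with \eqref{e:nsp}, this gives $\|h\|_p^p\le C(\sigma_k(x)_p^p+k^{1-p/2}\epsilon^p)$. The bound on $N_k(h)$ now follows from \eqref{e:b3}. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{CT} E.~J. Cand\`es and T.~Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~12, pp. 4203--4215, 2005.

\bibitem{CZ} T.~T. Cai and A.~Zhang, ``Sparse representation of a polytope and recovery of sparse signals and low-rank matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~1, pp. 122--132, 2014.

\bibitem{DG} M.~E. Davies and R.~Gribonval, ``Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~5, pp. 2203--2214, 2009.

\bibitem{FL} S.~Foucart and M.-J. Lai, ``Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~26, no.~3, pp. 395--407, 2009.

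\bibitem{Sun} Q.~Sun, ``Recovery of sparsest signals via $\ell^q$-minimization,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~32, no.~3, pp. 329--341, 2012.

\bibitem{WC} R.~Wu and D.-R. Chen, ``The improved bounds of restricted isometry constant for recovery via $\ell_p$-minimization,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~9, pp. 6142--6147, 2013.

\bibitem{WLZ} J.~Wen, D.~Li, and F.~Zhu, ``Stable recovery of sparse signals via $l_p$-minimization,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~38, no.~1, pp. 161--176, 2015.

\bibitem{ZL} R.~Zhang and S.~Li, ``Optimal RIP bounds for sparse signals recovery via $\ell_p$ minimization,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~47, no.~3, pp. 566--584, 2019.

\bibitem{CDD} A.~Cohen, W.~Dahmen, and R.~DeVore, ``Compressed sensing and best $k$-term approximation,'' \emph{J. Amer. Math. Soc.}, vol.~22, pp. 211--231, 2009.

\bibitem{CWB} E.~J. Cand\`es, M.~B. Wakin, and S.~P. Boyd, ``Enhancing sparsity by reweighted $\ell_1$ minimization,'' \emph{J. Fourier Anal. Appl.}, vol.~14, pp. 877--905, 2008.

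\bibitem{Fan} J.~Fan and R.~Li, ``Variable selection via nonconcave penalized likelihood and its oracle properties,'' \emph{J. Amer. Statist. Assoc.}, vol.~96, pp. 1348--1360, 2001.

\bibitem{MCP} C.-H. Zhang, ``Nearly unbiased variable selection under minimax concave penalty,'' \emph{Ann. Statist.}, vol.~38, no.~2, pp. 894--942, 2010.

\bibitem{Yin} P.~Yin, Y.~Lou, Q.~He, and J.~Xin, ``Minimization of $\ell_{1-2}$ for compressed sensing,'' \emph{SIAM J. Sci. Comput.}, vol.~37, no.~1, pp. A536--A563, 2015.

\bibitem{YH} L.~Yu and N.-J. Huang, ``Sparse recovery via $\ell_p^p/\ell_q^p$ ratio minimization: Theory and algorithm,'' arXiv:2605.25397, 2026.

\bibitem{TGV} Y.~Traonmilin, R.~Gribonval, and S.~Vaiter, ``A theory of optimal convex regularization for low-dimensional recovery,'' \emph{Inf. Inference}, vol.~13, no.~2, 2024.

\bibitem{GN} R.~Gribonval and M.~Nielsen, ``Highly sparse representations from dictionaries are unique and independent of the sparseness measure,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~22, no.~3, pp. 335--355, 2007.

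\bibitem{Hou} H.~S. Houthakker, ``Revealed preference and the utility function,'' \emph{Economica}, vol.~17, pp. 159--174, 1950.

\bibitem{Lep} O.~V. Lepskii, ``On a problem of adaptive estimation in Gaussian white noise,'' \emph{Theory Probab. Appl.}, vol.~35, no.~3, pp. 454--466, 1990.

\bibitem{Ver} N.~Verzelen, ``Minimax risks for sparse regressions: Ultra-high dimensional phenomenons,'' \emph{Electron. J. Stat.}, vol.~6, pp. 38--90, 2012.

\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\end{thebibliography}
\end{document}
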